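# Consistent Convex Learning with Millions of Classes and O(1/θ) Outputs When the Top Class Has Probability at Least θ

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classifier with $C$ classes becomes much cheaper when the network has only $m\ll C$ outputs. However, a convex loss needs $C-1$ outputs to be Bayes-consistent on all distributions. We show that this barrier comes only from inputs on which no class is likely. If the most likely class has probability at least $\theta\in[1/C,1/2]$, then $\lfloor 2/\theta\rfloor$ outputs suffice for exact consistency, and $\lfloor1/\theta\rfloor-1$ are necessary. No margin between classes is assumed. We also construct a smooth, strongly convex loss with $O(\theta^{-1}\log C)$ outputs that recovers every class probability of at least $\theta$. Its error bound does not depend on $C$, and it needs no partition function or trainable class vectors. In contrast, a softmax with fixed class vectors needs $C-2$ outputs for exact consistency at any $\theta<1/2$. Finally, we show that a softmax with frozen Gaussian class vectors and a penalty on its input loses $O(\log C/m)$ expected accuracy on any fixed distribution, while training its class vectors and biases can lose $\Omega(1/\sqrt m)$. All results concern population risk with an unrestricted feature extractor.

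**Keywords:** extreme classification, random projection, convex surrogate losses, calibration dimension

## 1 Introduction

In face recognition and language modeling, the last layer of a network can dominate the cost of memory, computation and communication. Yuan et al. [23] reduce these costs by projecting the features to a small dimension $m$ before the softmax and recovering a full classifier afterwards. They obtain good results with $m=100$ for a million classes. Their recovery theorem, however, fixes the features and requires $m$ to exceed their rank. It leaves open the question behind the method: *how many outputs does a network need for slim training to be as accurate as full training?*

We study this question for an unrestricted feature extractor, so that any loss of accuracy is due to the last layer and its loss function, which we call the *head*. Earlier work falls into two groups.

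### 1.1 Full-width Methods

The full softmax is consistent: minimizing its risk yields the Bayes classifier. Sampled softmax [11], hierarchical softmax [15] and active class selection [25] evaluate few outputs per example, but keep about $C$ outputs in the model. Ramaswamy and Agarwal [19] proved that every convex loss that is consistent on all distributions has at least $C-1$ outputs; see also [5].

### 1.2 Projection-based Methods

With $\lceil\log_2C\rceil$ outputs, consistency is possible when some class has probability above $1/2$ [20,17]. Nueve et al. [17] study the trade-off between dimension and such low-noise assumptions. Compressed sensing handles sparse conditional distributions [8].

For general distributions, Zhang and Scott [24] embed the labels as nearly orthogonal vectors. With $O(\epsilon^{-2}\log C)$ outputs they lose accuracy at most $\epsilon$, and the loss vanishes under a margin of order $\epsilon$. Hashing the classes [9] gives a loss of $O(\log C/m)$ by the count-min analysis [3], provided the distribution is fixed before the hash functions are drawn.

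### 1.3 Challenges

1. **Ambiguous inputs.** Often no class has a majority and the leading classes are nearly tied. To our knowledge, no convex head with $o(C)$ outputs was known to be consistent under the sole assumption that the top probability is at least $0.49$.
2. **Linear compression.** Softmax, squared-loss and hashing heads see a label distribution only through a fixed linear sketch. Rare classes then interfere with frequent ones, and no decoder can remove the interference.

### 1.4 Our Contributions

1. We determine, up to a constant factor, the width that a convex head needs for exact consistency when the top probability is at least $\theta$. For $1/C\le\theta\le1/2$ it is $\Theta(1/\theta)$. Without any assumption on the distribution, the best possible loss of accuracy at width $m$ lies between $\frac1{m+1}-\frac1C$ and $\frac2{m+1}$.
2. We give a well-conditioned head of width $O(\theta^{-1}\log C)$ with the same consistency. One block of outputs selects active classes and a second block projects only those classes, within one convex loss. A variant of width $O(\theta^{-1}\log^2C)$ also predicts in time $\mathrm{poly}(\theta^{-1}\log C)$.
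3. We prove that softmax heads cannot match these results, whether their class vectors are fixed or trained by cross-entropy.
4. We prove that a frozen Gaussian softmax with an input penalty satisfies the usual error bound of the full softmax, up to an additive term of expected size $O(\log C/m)$.

**Table 1.** Sufficient and necessary widths, for $C^{-1/2}\le\epsilon<1/10$ and $1/C\le\theta<1/2$.

| Head | Loses at most $\epsilon$ on every distribution | Exact when the top probability is at least $\theta$ |
|---|---|---|
| Fixed linear heads (Thm. 4) | $\Omega\big(\frac{\log C}{\epsilon^2\log(1/\epsilon)}\big)$ | at least $C-2$ |
| Gated projection (Thm. 1) | $O(\epsilon^{-1}\log C)$ | $O(\theta^{-1}\log C)$ |
| Quantile (Thm. 2) | $\lfloor2/\epsilon\rfloor$ | $\lfloor2/\theta\rfloor$ |
| Any convex head (Thm. 3) | at least $\frac1{\epsilon+1/C}-1$ | at least $\lfloor1/\theta\rfloor-1$ |

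## 2 Proposed Approach

We first define the accuracy lost by a head and then present two constructions. Proofs are in the supplement. Throughout, $\|\cdot\|$ is the Euclidean norm, $\log$ is natural, and $c,K$ denote positive absolute constants.

### 2.1 Formulating Problem with Slim Heads

A *convex head of width $m$* consists of a convex set $U\subseteq\mathbb R^m$, convex losses $\psi(\cdot,y):U\to\mathbb R$ for $y\in[C]$ that are bounded below, and a decoder $\hat y:U\to[C]$. For a distribution $p$ on $[C]$, put

$$L_p(z)=\sum_yp_y\psi(z,y),\qquad e_p(z)=L_p(z)-\inf_UL_p,\qquad \mathrm{reg}_p(z)=\|p\|_\infty-p_{\hat y(z)}.$$

Let $p(x)$ be the label distribution at input $x$. A measurable network $f$ with values in $U$ has excess surrogate risk and excess classification error

$$\mathcal E_\psi(f)=\mathbb E\,e_{p(X)}(f(X)),\qquad \mathcal E_{01}(f)=\mathbb E\,\mathrm{reg}_{p(X)}(f(X)).$$

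The *error floor* of the head at $p$ is

$$\varepsilon(p)=\lim_{t\downarrow0}\ \sup\{\mathrm{reg}_p(z):e_p(z)\le t\}.$$

If $\varepsilon(p(X))\le\epsilon$ almost surely, then $\mathcal E_\psi(f_n)\to0$ implies $\limsup\mathcal E_{01}(f_n)\le\epsilon$. This follows from Fatou's lemma along subsequences on which $e_{p(X)}(f_n(X))\to0$ almost surely. Distributions with a single input show that the floor can be attained.

Write $\Delta_\theta=\{p:\|p\|_\infty\ge\theta\}$. A head is *consistent on $\Delta_\theta$* if its floor vanishes there.

### 2.2 Solving Problem with Gated Projection Layer

Fix $C\ge2$ and $0<\theta\le1/2$. Let $k$ be the smallest power of two with $k\ge2/\theta$, and put $B=16k$ and $D=\lceil2\log_2C\rceil$. Each class receives uniform hash values $h_1(y),\dots,h_D(y)\in[B]$ and a uniform vector $b_y\in\{\pm m_2^{-1/2}\}^{m_2}$, all independent.

**Proposition 1.** *For a suitable $m_2=O(k\log C)$, the following hold with probability at least $1-1/C$.*

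*(H) For all sets $T_1,\dots,T_D\subseteq[B]$ of size at most $k$, fewer than $12k$ classes satisfy $h_j(y)\in T_j$ for at least $D/2$ indices $j$.*

*(R) $\|\sum_yx_yb_y\|\ge\|x\|/2$ for all $x\in\mathbb R^C$ with at most $12k$ nonzero entries.*

*It suffices that the codes of any $12k$ classes be independent.*

Fix such codes. One choice serves all data distributions. Let $a_y\in\mathbb R^{D\times B}$ be the unit vector with entries $D^{-1/2}$ at the positions $(j,h_j(y))$. Let $\sigma(t)=6t^5-15t^4+10t^3$ on $[0,1]$, extended by $0$ on the left and $1$ on the right. Define the *gate* $s_y$ by

$$g_y(u)=\frac1D\sum_{j=1}^D\sigma\Big(\frac{2\sqrt D}{\theta}u_{j,h_j(y)}-1\Big),\qquad s_y(u)=\sigma\Big(4g_y(u)-\frac52\Big).$$

With $\eta=\theta/100$, the network outputs $z=(u,v)$ in $U=\{\|u\|\le1,\ \|v\|\le\eta\}$ and pays

$$\psi(z,y)=\tfrac12\|u-a_y\|^2+\tfrac12\|v\|^2-\eta\,s_y(u)\langle v,b_y\rangle. \tag{1}$$

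**Remarks:** The block $u$ estimates bucket masses, and a gate opens when most buckets of its class are heavy. The block $v$ is then a random projection of a sparse vector, so inactive classes cause no interference.

Finding candidates and then measuring them is familiar from streaming [14], and (H) is a standard list-recovery property [10]. Estimating one statistic given another is known as conditional elicitation [6]. The point of (1) is that the two steps can be made jointly convex without losing exactness.

### 2.3 Solving Recovery Problem

**Algorithm 1** Training and recovery with gated projection

1. Train $f$ with the loss (1). Each example uses only the codes of its own label.
2. Given $f(x)=(u,v)$, form the active set $A=\{y:s_y(u)>0\}$. If $|A|\ge12k$, set $\hat p=0$.
3. Otherwise minimize $\|v/\eta-\sum_{y\in A}x_yb_y\|$ over $x$ supported on $A$. Clip the entries to $[0,1]$ to obtain $\hat p$.
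4. Output $\hat p$ and $\hat y=\arg\max_y\hat p_y$.

**Theorem 1.** *Assume (H) and (R). The head (1) has width $O(\theta^{-1}\log C)$. Each loss is $3$-Lipschitz on $U$, with Hessian between $\frac12I$ and $\frac32I$. For every $p$ and $z\in U$, with $\delta=300\,\theta^{-1}\sqrt{e_p(z)}$,*

$$\hat p_y\le p_y+\delta\ \text{ for all }y,\qquad \hat p_y\ge p_y-\delta\ \text{ whenever }p_y\ge\theta. \tag{2}$$

*Hence, for every data distribution and every $f$,*

$$\mathcal E_{01}(f)\le\frac{600}\theta\sqrt{\mathcal E_\psi(f)}+\theta\,\Pr\big(\|p(X)\|_\infty<\theta\big).$$

Step 2 scans all classes. The scan can be avoided at the price of logarithmic factors.

**Corollary 1.** *Let $n=\lceil\log_2C\rceil$. There is a convex head of width $O(\theta^{-1}\log^2C)$ that satisfies (2) with $\delta=300\,\theta^{-1}\sqrt{n\,e_p(z)}$. Its description, its loss and its decoder each take $\mathrm{poly}(\theta^{-1}\log C)$ space and arithmetic operations.*

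**Remarks:** These heads have no trainable class vectors. In parallel training, the workers exchange only the parameters of $f$.

### 2.4 Removing Dependence on Number of Classes

Let $m\ge2$, $h=1/(m+1)$ and $U=[0,C]^m$. Assign the cell $[y-1,y]$ to class $y$, and let $G_y(t)=\min\{1,\max\{0,t-y+1\}\}$. The *quantile head* has the convex loss

$$\psi(z,y)=\sum_{j=1}^m\int_0^{z_j}\big(G_y(t)-jh\big)\,dt. \tag{3}$$

Its decoder finds $j<m$ minimizing $z_{j+1}-z_j$ and returns a class whose cell has the largest overlap with $[z_j,z_{j+1}]$. The loss and the decoder take $O(m)$ arithmetic operations.

**Theorem 2.** *For every $C$, the quantile head has $\varepsilon(p)=0$ if $\|p\|_\infty>2/(m+1)$, and $\varepsilon(p)\le2/(m+1)$ for all $p$. In particular, width $\lfloor2/\theta\rfloor$ gives consistency on $\Delta_\theta$.*

**Corollary 2.** *Suppose that a wrong prediction costs $1$ and abstaining costs $\alpha\in(0,1)$. The loss (3) with $m=\lceil2/(1-\alpha)\rceil-1$ has a decoder that is consistent for this problem on all distributions.*

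**Remarks:** With 100 outputs, the head is exact on every input whose top class has probability at least 2%. For abstention with $\alpha\le1/2$, three outputs suffice, compared with $\lceil\log_2C\rceil$ in [20].

The ingredients are quantile regression [12], jittering of discrete labels [13] and mode estimation from spacings [22]. This head must resolve its outputs to a $1/C$ fraction of their range, which the head of Theorem 1 avoids.

## 3 Comparison Results

We now compare the two constructions with arbitrary convex heads and with slim softmax layers.

### 3.1 Results on Optimal Width

**Theorem 3.** *Consider any convex head of width $m$.*

*(a) For each $k\le C$, some $p$ supported on $[k]$ has $\varepsilon(p)\ge\frac1{m+1}-\frac1k$. Hence consistency on $\Delta_\theta$, for $\theta\ge1/C$, requires $m\ge\lfloor1/\theta\rfloor-1$.*

*(b) Let $1/C\le\theta\le1/2$ and $M\ge1$. Suppose that $U$ lies in a ball of radius $M$, the losses are $M$-Lipschitz, and some map $z\mapsto\hat p$ satisfies (2) with $\delta$ as in Theorem 1. Then*

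$$m\ge \frac{c\,\log(\theta C)}{\theta\,\log(M/\theta)}.$$

**Remarks:** Part (a) is a quantitative form of the argument in [19]. Part (b) shows that the width in Theorem 1 is optimal for stable recovery, up to a factor $O(\log(1/\theta))$, when $\theta\ge C^{-1/2}$.

### 3.2 Results on Fixed and Trained Softmax

Call a head *linear* if $\psi(z,y)=\Omega(z)-\langle w_y,z\rangle+\beta_y$ for a convex $\Omega$ and fixed $w_y,\beta_y$. This covers softmax with fixed class vectors, squared-loss label embeddings and hashed softmax layers.

**Theorem 4.** *(a) Consider a linear head of width $m$ with any decoder. If it is consistent on $\Delta_\theta$ for some $\theta<1/2$, then $m\ge C-2$. If its floor is at most $\epsilon$ on $\Delta_{1/4}$, where $C^{-1/2}\le\epsilon<1/10$, then*

$$m+2\ge\frac{c\log C}{\epsilon^2\log(1/\epsilon)}.$$

*(b) For every $m$ and $C\ge128m+2$, there is a data distribution with $p(x)\in\Delta_{1/4}$ for all $x$ and the following property. Consider logits $W^\top f(x)+b$ with $f(x)\in\mathbb R^m$. If their cross-entropy is within $c/m$ of its infimum over $(W,b,f)$, then predicting the largest logit has excess error at least $c/\sqrt m$.*

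**Remarks:** Part (a) explains why low-noise guarantees for linear heads stop at probability $1/2$. It uses the connection between deterministic sketches and perturbed identity matrices [1,16].

### 3.3 Results on Random Softmax

Let $W$ have independent columns $w_1,\dots,w_C\sim N(0,I_m)$, which are not trained. Put

$$q(z)=\mathrm{softmax}(W^\top z),\qquad \psi(z,y)=-\log q_y(z)+\tfrac12\|z\|^2,\qquad U=\mathbb R^m,$$

and predict the largest logit.

**Theorem 5.** *Let $m\le C$, and fix a data distribution before drawing $W$. There is $\epsilon_W\ge0$ with $\mathbb E_W\,\epsilon_W\le K\log C/m$ such that, for every $f$,*

$$\mathcal E_{01}(f)\le\sqrt{2\,\mathcal E_\psi(f)}+\epsilon_W.$$

*Conversely, if $\log C\le m\le C^{1/10}$, some fixed $p$ has $\varepsilon(p)\ge\log C/(101m)$ with probability tending to one as $C\to\infty$.*

**Remarks:** The first term is the usual bound for the full softmax. Thus a single softmax with its ordinary decoder matches the rate of hashing [9].

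When $W$ is trained, rescaling makes the penalty on $z$ negligible, so Theorem 4(b) also applies to the penalized objective. For $C=128m+2$, training the layer can therefore raise the loss of accuracy from $O(\log m/m)$ to $\Omega(1/\sqrt m)$. Frozen classifiers were studied empirically in [7].

## 4 Conclusion

The width needed for consistent convex classification is governed by the probability of the top class. The number of classes enters only logarithmically, and only if stable recovery is required. Reaching these widths exactly requires a head that is not linear.

We have not run experiments. Our bounds take the excess surrogate risk as given, and they do not say how easily a particular architecture can make it small.

## Supplement

### A Proofs for the Gated Projection Layer

**Proof of Proposition 1.** For (H), we may assume $|T_j|=k$. There are at most $(16e)^{kD}$ choices of these sets and at most $C^{12k}\le2^{6kD}$ choices of $12k$ classes. A given class has at least $D/2$ hits with probability at most $2^D16^{-D/2}=2^{-D}$. Thus (H) fails with probability at most

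$$(16e)^{kD}\,2^{6kD}\,2^{-12kD}\le2^{-kD/2}\le C^{-4}.$$

By [2, Lemma 5.1], the inequality in (R) fails somewhere on a fixed support of size $s$ with probability at most $2\cdot24^se^{-cm_2}$. A union bound over supports gives failure probability at most $1/(2C)$ for a suitable $m_2=O(k\log C)$. Each event in these union bounds involves at most $12k$ classes. ∎

**Proof of Theorem 1.** The width is $DB+m_2=O(\theta^{-1}\log C)$.

*Convexity.* The function $\sigma$ is $C^2$, with $|\sigma'|\le2$ and $|\sigma''|\le6$. The summands of $g_y$ depend on distinct coordinates. Using the operator norm for Hessians, we obtain

$$\|\nabla g_y\|\le\frac4\theta,\quad \|\nabla^2g_y\|\le\frac{24}{\theta^2},\quad \|\nabla s_y\|\le\frac{32}\theta,\quad \|\nabla^2s_y\|\le\frac{96\cdot16+8\cdot24}{\theta^2}=\frac{1728}{\theta^2}.$$

The second derivative of (1) in the direction $(\dot u,\dot v)$ is

$$\|\dot u\|^2+\|\dot v\|^2-2\eta\langle\nabla s_y,\dot u\rangle\langle b_y,\dot v\rangle-\eta\langle v,b_y\rangle\nabla^2s_y[\dot u,\dot u].$$

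Since $\|v\|\le\eta$, the last two terms have total absolute value at most

$$\tfrac12\|\dot v\|^2+\eta^2\big(2\|\nabla s_y\|^2+\|\nabla^2s_y\|\big)\|\dot u\|^2\le\tfrac12\|\dot v\|^2+0.38\|\dot u\|^2. \tag{4}$$

This proves the Hessian bounds. The gradient has norm at most $2+32\eta^2/\theta+2\eta\le3$.

*The risk.* Put $\bar u=\sum_yp_ya_y$ and $V(u)=\sum_yp_ys_y(u)b_y$. Both have norm at most $1$. Up to an additive constant,

$$L_p(u,v)=\tfrac12\|u-\bar u\|^2+\tfrac12\|v-\eta V(u)\|^2-\tfrac12\eta^2\|V(u)\|^2.$$

Comparing with the feasible points $(u,\eta V(u))$ and $(\bar u,\eta V(\bar u))$ gives

$$\|v-\eta V(u)\|^2\le2e_p(z),\qquad \|u-\bar u\|^2\le2e_p(z)+\eta^2. \tag{5}$$

If $e_p(z)>4\eta^2$, then $\delta>1$ and (2) is trivial. We may therefore assume $\|u-\bar u\|\le3\eta\le\theta/32$. Then $|g_y(u)-g_y(\bar u)|\le1/8$ for all $y$.

*The gates.* The number $\sqrt D\,\bar u_{j,i}$ is the $p$-mass of bucket $i$ under $h_j$. If $p_y\ge\theta$, then $g_y(\bar u)=1$, so $g_y(u)\ge7/8$ and $s_y(u)=1$.

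Let $T_j$ consist of the buckets of mass above $\theta/2$, so that $|T_j|\le k$. If $s_y(u)>0$, then $g_y(u)>5/8$ and $g_y(\bar u)>1/2$. Hence $h_j(y)\in T_j$ for more than $D/2$ indices. By (H), $|A|<12k$.

*Recovery.* The vector $x^*_y=p_ys_y(u)$ is supported on $A$ and satisfies $\sum_yx_y^*b_y=V(u)$. Let $x$ be the least-squares solution. Orthogonal projection does not increase norms, so (R) and (5) give

$$\|x-x^*\|\le2\,\|v/\eta-V(u)\|\le2\sqrt{2e_p(z)}/\eta\le\delta.$$

Clipping does not increase the error. Since $x_y^*\le p_y$, with equality when $p_y\ge\theta$, we obtain (2).

It follows that $\mathrm{reg}_p(z)\le2\delta$ on $\Delta_\theta$. Outside $\Delta_\theta$ we have $\mathrm{reg}_p(z)<\theta$. Taking expectations and applying Jensen's inequality completes the proof. ∎

**Proof of Corollary 1.** We use the dyadic search of [3]. Write labels as strings of $n$ bits. For each $i\le n$, choose hash functions satisfying (H) on the at most $C$ label prefixes of length $i$. Give each level its own block $u^{(i)}$ in a unit ball, with its own codes and gates. In (1), let $a_y$ concatenate the codes of the prefixes of $y$, let $s_y$ be the product of their gates, and take $\eta=\theta/(100\sqrt n)$.

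Now $\|\nabla s_y\|^2\le1024n/\theta^2$ and $\|\nabla^2s_y\|\le(1728+1024n)/\theta^2$. Thus (4) holds with $0.48$ in place of $0.38$, and (5) is unchanged.

If $e_p(z)\le4\eta^2$, every block is within $\theta/32$ of its mean. Then $s_y(u)=1$ whenever $p_y\ge\theta$, and each level has fewer than $12k$ prefixes with a positive gate. We find $A$ by extending the surviving prefixes one bit at a time, returning $\hat p=0$ if $12k$ survive at some level. The recovery argument is as before.

Finally, all codes are bit strings of length $\mathrm{poly}(k\log C)$ and need only be $12k$-wise independent. They can be generated by random polynomials of degree below $12k$ over a binary extension field. ∎

### B Proofs for the Quantile Head

**Proof of Theorem 2.** The function $F=\sum_yp_yG_y$ is a continuous distribution function with slope $p_y$ on the cell of $y$. Since $\partial L_p/\partial z_j=F(z_j)-jh$, the minimizers are the points with $F(z_j)=jh$ for all $j$. At a minimizer, $z_j<z_{j+1}$ and

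$$h=\int_{z_j}^{z_{j+1}}F'(t)\,dt\le\|p\|_\infty\,(z_{j+1}-z_j). \tag{6}$$

Equality holds exactly when every cell that overlaps the interval in positive length belongs to a most likely class.

Suppose that $p_y=\|p\|_\infty>2h$. The open interval $(F(y-1),F(y))$ contains two consecutive levels $jh$ and $(j+1)h$. Then $[z_j,z_{j+1}]$ lies in the cell of $y$, so (6) is an equality for this $j$. It is therefore an equality for every shortest interval.

Now take any minimizing sequence. Each subsequence has a further subsequence that converges to a minimizer and on which the decoder selects a constant index and class. In the limit, this index gives a shortest interval. The class has the largest overlap with it, which is positive. So the class is most likely, and $\varepsilon(p)=0$.

If $\|p\|_\infty\le2h$, every prediction has regret at most $2h$. ∎

**Proof of Corollary 2.** Here $1-\alpha\ge2h$. Predict as before if the shortest spacing is at most $h/(1-\alpha)$, and abstain otherwise. Pass to a convergent minimizing subsequence with a constant index and decision. Let $h/d$ be the shortest spacing at its limit. By the preceding proof, $d\le\|p\|_\infty$, with equality if $\|p\|_\infty>2h$.

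If the decoder predicts, then $d\ge1-\alpha\ge2h$, which forces $d=\|p\|_\infty$. By the equality case of (6), it predicts a most likely class. Its cost is at most $\alpha$, so it is optimal.

If the decoder abstains, then $d\le1-\alpha$. This forces $\|p\|_\infty\le1-\alpha$, so abstaining is optimal. ∎

### C Proof of Theorem 3

**(a)** Extend each loss by $+\infty$ outside $U$. For proper convex functions whose domains share a relative interior point, the conjugate of the sum is the infimal convolution of the conjugates, and the infimum is attained [21, Theorem 16.4]. Evaluating at $0$ gives $g_1,\dots,g_k\in\mathbb R^m$ with $\sum_yg_y=0$ and

$$\inf_U\sum_{y\le k}\psi(\cdot,y)=\sum_{y\le k}c_y,\qquad c_y=\inf_{z\in U}\big(\psi(z,y)-\langle g_y,z\rangle\big).$$

Choose a minimizing sequence $z_n$ for the left side on which the prediction is a constant $t$. Each nonnegative term $\psi(z_n,y)-\langle g_y,z_n\rangle-c_y$ tends to zero. Hence $z_n$ is also minimizing for every distribution $p$ on $[k]$ with $\sum_yp_yg_y=0$.

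These distributions form a polytope containing the uniform one. A vertex minimizing $p_t$ has $p_t\le1/k$ and at most $m+1$ nonzero entries. Its floor is therefore at least $\frac1{m+1}-\frac1k$. For the second claim, take $k=\lfloor1/\theta\rfloor$ and note that every distribution on $[k]$ lies in $\Delta_\theta$.

**(b)** Let $k=\lfloor1/\theta\rfloor$ and $e_0=10^{-6}\theta^4$. For each set $S$ of $k$ classes, choose $z_S$ with excess at most $e_0/2$ for the uniform distribution on $S$.

Suppose $S\ne S'$ and $\|z_S-z_{S'}\|\le e_0/(2M)$. Then $z_S$ has excess at most $e_0$ for both distributions. For $y\in S\setminus S'$, (2) gives both $\hat p_y\ge0.7\theta$ and $\hat p_y\le0.3\theta$, a contradiction. Comparing volumes now gives $(C/k)^k\le\binom Ck\le(1+4M^2/e_0)^m$, which proves the bound. ∎

### D Proof of Theorem 4

**(a)** The space

$$Z=\Big\{\zeta\in\mathbb R^C:\ \sum_y\zeta_yw_y=0,\ \sum_y\zeta_y=0,\ \zeta_1=0\Big\}$$

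has codimension at most $m+2$. Suppose that $\zeta\in Z$ has $\|\zeta\|_1\le1$ and $\zeta_i=\|\zeta\|_\infty=\gamma\in(0,1/5]$. Let $\zeta^\pm$ be its positive and negative parts. With $\mathbf e_j$ the standard basis vectors, put

$$p^\pm=\zeta^\pm+(\beta+\gamma/2)\,\mathbf e_1+\beta\,\mathbf e_i,\qquad\text{where }\ 2\beta+\gamma/2=1-\|\zeta\|_1/2.$$

These are distributions, and $\beta\ge1/5\ge\gamma$. Class $i$ leads in $p^+$ and class $1$ leads in $p^-$, each by $\gamma/2$. Both top probabilities are at least $\frac12-\frac14\|\zeta\|_1$. The risks $L_{p^+}$ and $L_{p^-}$ differ by a constant, so one of the two floors is at least $\gamma/2$.

If $m<C-2$, then $Z\ne\{0\}$. Taking $\zeta$ small proves the first claim.

Under the hypothesis of the second claim, every $\zeta\in Z$ satisfies $\|\zeta\|_\infty\le2\epsilon\|\zeta\|_1$. Otherwise a multiple of $\zeta$ would give a floor above $\epsilon$ on $\Delta_{1/4}$. By the Hahn–Banach theorem, each $\mathbf e_i$ is within $2\epsilon$ of $Z^\perp$ in $\ell_\infty$. So a matrix of rank at most $m+2$ is entrywise within $2\epsilon$ of the identity.

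Alon's theorem [1] states that a $C\times C$ matrix with diagonal entries at least $1/2$ and other entries at most $\lambda$ in absolute value, where $\frac1{2\sqrt C}\le\lambda<\frac14$, has rank at least $c\log C/(\lambda^2\log(1/\lambda))$. Apply it with $\lambda=2\epsilon$.

**(b)** *The distribution.* We need $N=128m$ vectors $\xi_i\in\{\pm1\}^m$, arranged in opposite pairs, such that

$$\frac1N\sum_i|\langle\lambda,\xi_i\rangle|\ge0.3\|\lambda\|\quad\text{for all }\lambda\in\mathbb R^m. \tag{7}$$

Draw $64m$ uniform sign vectors and add their negatives. For unit $\lambda$, Khintchine's inequality gives $\mathbb E|\langle\lambda,\xi\rangle|\ge1/\sqrt3$. By symmetrization and contraction, the largest shortfall of the empirical mean over unit $\lambda$ has expectation at most $2\sqrt{m/(64m)}=1/4$. Hence some draw satisfies (7).

Let $\rho=1/200$ and $\gamma=1/(64\sqrt m)$. The inputs are $+,-,1,\dots,m$, with probabilities $\pi_+=\frac12$, $\pi_-=\rho$ and $\pi_j=(\frac12-\rho)/m$. There are two main classes and $N$ tail classes. Any further classes have probability zero.

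- The first and second main classes have probabilities $(1+\alpha_x)/4$ and $(1-\alpha_x)/4$. Here $\alpha_-=-\gamma$, and $\alpha_x=\gamma$ for all other inputs.
- Tail class $i$ has probability $\frac1{2N}$ at the inputs $\pm$, and $\frac1{2N}(1+\xi_{ij}/2)$ at input $j$.

Width $m$ suffices to fit the inputs $+,1,\dots,m$ arbitrarily well while using $p(+)$ at the input $-$. The resulting excess cross-entropy tends to $\rho\,\mathrm{KL}(p(-)\|p(+))\le1.01\rho\gamma^2$. So a model with predictions $q(x)$ that is within $\rho\gamma^2/2$ of the infimum satisfies

$$\mathcal D:=\sum_x\pi_x\,\mathrm{KL}\big(p(x)\,\|\,q(x)\big)\le2\rho\gamma^2.$$

We show that such a model errs at the input $-$. This costs at least $\rho\gamma/2$ and proves the claim.

*An affine dependence.* The $m+2$ points $f(x)\in\mathbb R^m$ are affinely dependent. Choose coefficients with

$$\sum_x\lambda_x=0,\qquad \sum_x\lambda_xf(x)=0,\qquad \sum_x\lambda_x^2/\pi_x=1.$$

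Put $\lambda'=(\lambda_1,\dots,\lambda_m)$ and $s=\|\lambda'\|$, so that $s^2\le\pi_1$. With $\kappa=0.04$, define $\zeta_i=-\frac{\kappa s}{2N}\,\mathrm{sign}\langle\lambda',\xi_i\rangle$ on the tail, and $\zeta=0$ elsewhere. The entries of $\zeta$ sum to zero. Also $\kappa s|\lambda_x|/\pi_x\le\kappa s/\sqrt{\pi_x}\le0.4$. Thus $r(x)=p(x)+(\lambda_x/\pi_x)\zeta$ is a distribution.

Since $\mathrm{KL}(r\|q)\ge0$, we have

$$\mathrm{KL}(p\|q)\ge\langle r-p,\ \log q-\log p\rangle-\mathrm{KL}(r\|p).$$

Sum this over the inputs with weights $\pi_x$. The terms in $\log q$ cancel by the affine dependence. By (7), the terms in $\log p$ contribute at least $\frac{\log3}{4}\cdot0.3\,\kappa s^2\ge0.08\kappa s^2$. Bounding KL by the $\chi^2$ divergence gives $\sum_x\pi_x\mathrm{KL}(r(x)\|p(x))\le\kappa^2s^2$. Therefore $\mathcal D\ge s^2/625$.

As $\pi_j\ge1/(3m)$, we obtain $\sum_j\lambda_j^2/\pi_j\le1875\,m\mathcal D\le\rho$. Hence $|\sum_j\lambda_j|\le\sqrt\rho$. Together with $|\lambda_-|\le\sqrt\rho$, this gives $|\lambda_+|\le2\sqrt\rho$. Thus

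$$\sum_{x\ne-}\lambda_x^2/\pi_x\le9\rho,\qquad \lambda_-^2\ge\rho(1-9\rho). \tag{8}$$

*The main classes.* Let $\beta_x=\frac{q_1(x)-q_2(x)}{q_1(x)+q_2(x)}$, where $1,2$ index the main classes. The chain rule and Pinsker's inequality give $\sum_x\pi_x(\beta_x-\alpha_x)^2\le4\mathcal D$. In particular, $|\beta_x|\le1/2$ for $x\ne-$.

The quantity $G_x=\operatorname{artanh}\beta_x-\operatorname{artanh}\gamma$ is an affine function of $f(x)$, so $\sum_x\lambda_xG_x=0$. For $x\ne-$ we have $|G_x|\le\frac43|\beta_x-\gamma|$. By the Cauchy–Schwarz inequality and (8),

$$|G_-|\le\frac{\sqrt{9\rho}\cdot\frac43\sqrt{4\mathcal D}}{\sqrt{\rho(1-9\rho)}}\le4\gamma\sqrt{\frac{8\rho}{1-9\rho}}<\gamma\le\operatorname{artanh}\gamma.$$

So $\beta_->0$. The model prefers class $1$ at the input $-$, where the Bayes class is $2$. ∎

### E Proof of Theorem 5

The upper bound uses a leave-one-out comparison in the spirit of [4], followed by a volume estimate.

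**Step 1: duality.** For distributions $r$, let $\Phi(r)=\sum_jr_j\log r_j+\frac12\|W(r-p)\|^2$. Expanding both sides shows that

$$L_p(z)+\Phi(r)=\mathrm{KL}\big(r\,\|\,q(z)\big)+\tfrac12\|z-W(p-r)\|^2.$$

Let $z_p$ minimize $L_p$, and put $q^p=q(z_p)$. Then $z_p=W(p-q^p)$, so the right side vanishes at $(z_p,q^p)$. Hence $q^p$ minimizes $\Phi$, and $e_p(z)\ge\mathrm{KL}(q^p\|q(z))$. Pinsker's inequality gives

$$\mathrm{reg}_p(z)\le2\|q^p-p\|_\infty+\sqrt{2e_p(z)}.$$

Take $\epsilon_W=2\,\mathbb E_X\|q^{p(X)}-p(X)\|_\infty$. It remains to prove, for each fixed $p$, that

$$\mathbb E_W\|q^p-p\|_\infty\le K\log C/m. \tag{9}$$

We may assume $m\ge40\log C$, since (9) is otherwise trivial.

For two distributions $p,p'$, put $\omega=W(q^p-q^{p'})$. Pinsker's inequality and the formula for $z_p$ give

$$\|q^p-q^{p'}\|_1^2\le\langle\omega,z_p-z_{p'}\rangle=\langle\omega,W(p-p')\rangle-\|\omega\|^2\le\tfrac14\|W(p-p')\|^2.$$

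Mixing $p$ with the uniform distribution at weight $C^{-3}$ thus changes the left side of (9) by at most $2/m$. So we may also assume $p_j\ge C^{-4}$ for all $j$.

**Step 2: leaving out one class.** Fix a class $i$ and put $I=[C]\setminus\{i\}$. Let $q^0$ minimize $\Phi$ subject to $r_i=p_i$, and put $z^0=W(p-q^0)$. Both are independent of $w_i$. Since $\Phi(q^0)\le\Phi(p)\le0$, we have $\|z^0\|^2\le2\log C$. The entries of $q^0$ are positive, and for some multiplier $A$,

$$\log q^0_j=\langle w_j,z^0\rangle-A\qquad(j\in I).$$

Let $t=q^p_i-p_i$ and $\mathcal B(r)=\mathrm{KL}(r\|q^0)+\frac12\|W(r-q^0)\|^2$. Expanding $\Phi$ at $q^0$ yields

$$0\ge\Phi(q^p)-\Phi(q^0)=t\big(\log p_i-\langle w_i,z^0\rangle+A\big)+\mathcal B(q^p). \tag{10}$$

**Step 3: bounding the multiplier.** For $r\in[0,\infty)^I$ and $a\in\mathbb R$, put

$$z(r)=\sum_{j\in I}(p_j-r_j)w_j,\qquad \Psi_a(r)=\sum_{j\in I}r_j(\log r_j-1+a)+\tfrac12\|z(r)\|^2.$$

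The restriction of $q^0$ to $I$ minimizes $\Psi_A$. Take $a=160\log C$. Let $r^*$ minimize $\Psi_a$, and let $r^j$ minimize it subject to $r_j=p_j$.

The vector $z(r^j)$ is independent of $w_j$, and $\frac12\|z(r^j)\|^2\le\Psi_a(p)+Ce^{-a}\le2a$. Hence

$$\partial_j\Psi_a(r^j)=\log p_j+a-\langle w_j,z(r^j)\rangle\ge a/2-\langle w_j,z(r^j)\rangle>0,$$

except with probability $e^{-a/32}=C^{-5}$. The other partial derivatives vanish at $r^j$, so convexity then gives $r^*_j<p_j$.

Thus $\sum_Ir^*_j<\sum_Iq^0_j$, except with probability $C^{-4}$. Adding $\Psi_A(q^0)\le\Psi_A(r^*)$ and $\Psi_a(r^*)\le\Psi_a(q^0)$ now gives $A\le a$.

For the other direction, let $\bar w$ be the mean of $(w_j)_{j\in I}$. Since $\Pr(\chi^2_m>2m)\le e^{-m/8}\le C^{-5}$ and $m\le C$, except with probability $C^{-4}$ we have

$$\|\bar w\|\le2,\qquad \|w_j\|^2\le2m\quad(j\in I). \tag{11}$$

Then $e^A\ge\sum_Ie^{\langle w_j,z^0\rangle}\ge e^{\langle\bar w,z^0\rangle}$ gives $A\ge-a$. Also $|\langle w_i,z^0\rangle|\le4\log C$, except with probability $2C^{-4}$. On all these events, (10) gives

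$$\mathcal B(q^p)\le\Lambda|t|,\qquad \Lambda=168\log C.$$

**Step 4: the volume estimate.** Let $\tau=700\Lambda/m$, and suppose that $|t|>\tau$. By convexity, $r=q^0+\frac\tau{|t|}(q^p-q^0)$ satisfies $\mathcal B(r)\le\Lambda\tau$ and $r_i-q^0_i=\pm\tau$. Therefore one of $\pm\tau w_i$ lies in the compact convex set

$$\mathcal K=\Big\{v-\sum_{j\in I}(r_j-q_j^0)w_j:\ \mathrm{KL}(r\|q^0)\le\Lambda\tau,\ \|v\|^2\le2\Lambda\tau\Big\},$$

where $r$ ranges over distributions on $[C]$. This set is independent of $w_i$.

Condition on $(w_j)_{j\in I}$ satisfying (11), and let $g\sim N(0,I_m)$. Put $\phi_j=-\langle g,w_j\rangle$ for $j\in I$, and $\phi_i=0$. For $\beta>0$, the entropy inequality gives

$$\beta\sum_jr_j\phi_j\le\mathrm{KL}(r\|q^0)+\log\sum_jq_j^0e^{\beta\phi_j}.$$

By Jensen's inequality and (11), the last term has expectation at most $\beta^2m$. Since $\sum_jq^0_j\phi_j$ has mean zero, optimizing $\beta$ yields

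$$\mathbb E\sup_{x\in\mathcal K}\langle g,x\rangle\le\sqrt{2\Lambda\tau m}+2\sqrt{\Lambda\tau m}\le\frac{4\tau m}{\sqrt{700}}.$$

Urysohn's inequality [18, Chapter 1] bounds the volume of a compact convex set by that of a ball of radius $\mathbb E\sup_x\langle g,x\rangle/\mathbb E\|g\|$. As $\mathbb E\|g\|\ge\sqrt{m/2}$, this radius $R$ for $\mathcal K/\tau$ satisfies $R^2\le32m/700$. The Gaussian density is at most $(2\pi)^{-m/2}$, and the unit ball has volume at most $(2\pi e/m)^{m/2}$. So $\mathcal K/\tau$ has Gaussian measure at most

$$(eR^2/m)^{m/2}\le e^{-m}.$$

Altogether, $\Pr(|t|>\tau)\le4C^{-4}+2e^{-m}$. A union bound over $i$ proves (9).

**Step 5: the converse.** Let $p$ be uniform on a set $S$ of $k=\lceil100m/\log C\rceil$ classes, and put $\bar z=Wp/2$. Each statement below holds with probability $1-o(1)$.

Since $\|\bar z\|^2=(1+o(1))\,m/(4k)$, we have $0.049\le\|\bar z\|/\sqrt{\log C}\le0.051$. Given $\bar z$, the logits outside $S$ are independent $N(0,\|\bar z\|^2)$ variables, so their maximum exceeds $0.06\log C$.

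For all $j\in S$ we have $\|w_j\|^2\le2m$. The logit $\langle w_j,\bar z\rangle$ is the sum of $\|w_j\|^2/(2k)\le0.01\log C$ and a term that, given $w_j$, is centered Gaussian with variance at most $\log C/200$. That term exceeds $0.04\log C$ with probability at most $C^{-0.16}$. As $k\le C^{0.1}$ for large $C$, all logits in $S$ are at most $0.05\log C$.

Finally, we show that $\bar z$ is close to the minimizer. We have

$$\nabla L_p(\bar z)=\frac{\sum_je^{\langle w_j,\bar z\rangle}(w_j-\bar z)}{\sum_je^{\langle w_j,\bar z\rangle}}.$$

The denominator is at least $C/3$. Given $\bar z$, the terms of the numerator outside $S$ are independent and centered, each with second moment $e^{2\|\bar z\|^2}(m+\|\bar z\|^2)$. By Chebyshev's inequality their sum has norm at most $C^{0.6}$. The terms in $S$ contribute $O(C^{0.2})$.

Strong convexity now gives $\|z_p-\bar z\|=O(C^{-0.4})$. Since $\max_j\|w_j\|=O(\sqrt m)$, every logit at $z_p$ is within $o(1)$ of its value at $\bar z$. So the minimizer predicts a class outside $S$, and $\varepsilon(p)\ge1/k\ge\log C/(101m)$. ∎
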